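\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vh}{\mathbb{V}_{\bullet}}
\newcommand{\Th}{\mathcal{T}_{\bullet}}
\newcommand{\hs}{\widetilde h_{\bullet}}
\newcommand{\err}{\|\mathbf e\|_{\Omega}}
\newcommand{\Pab}{\Pi_{[a,b]}}

\begin{document}

\title{A short proof of local reliability for finite element approximations of bilinear optimal control with fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the reliability of the residual error estimator of Wang, Wang and Zhou for a bilinear control problem with the integral fractional Laplacian of order $s\in(0,1)$ on a Lipschitz polytope in $\R^d$. We fix a stationary point that has bounded state and adjoint state and satisfies the second order sufficient condition. On shape regular meshes, for both the fully discrete and the semi-discrete scheme, the error $E$ and the estimator $\eta$ then satisfy $E\le C(\eta+E^{1+2s/d})$. The proof tests the second order condition with one explicit direction. The bound $E\le C\eta$ follows for discrete controls that are close to the exact one in $L^2$, and for all discrete solutions if the stationary point is unique. An example shows that some restriction of this kind is necessary. No maximum norm bound on the discrete states and no condition on the mesh size are used.
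\end{abstract}

\section{Introduction}
This paper concerns a posteriori error estimates for the control problem
\begin{equation}\label{object}
\min_{u\in U_{ad}} J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\lambda2\|u\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{state}
(-\Delta)^sy+uy=f\quad\text{in }\Omega,\qquad y=0\quad\text{in }\R^d\setminus\Omega,
\end{equation}
where $U_{ad}=\{v\in L^\infty(\Omega):a\le v\le b\}$. Throughout, $\Omega\subset\R^d$, $d=2,3$, is a bounded Lipschitz polytope, $0<s<1$, $0<a<b$, $\lambda>0$ and $f,y_d\in L^2(\Omega)$. The operator in \eqref{state} is
\[
(-\Delta)^sy(x)=C(d,s)\lim_{\varepsilon\to0}\int_{|x-x'|>\varepsilon}\frac{y(x)-y(x')}{|x-x'|^{d+2s}}\,dx',
\qquad C(d,s)=\frac{2^{2s}s\,\Gamma(s+d/2)}{\pi^{d/2}\Gamma(1-s)}.
\]

Because the control multiplies the state, the problem is in general not convex. For the classical Laplacian, a priori estimates were derived in \cite{KV} and a posteriori estimates in \cite{KLCYL,FO}. For the fractional problem, optimality conditions and a priori estimates are given in \cite{BFOQ}. In \cite{WWZ}, Wang, Wang and Zhou built an estimator from the weighted residuals of \cite{FMP}. Their main result \cite[Theorem 5.3]{WWZ} is its reliability for piecewise constant controls, and they state the same bound for the variational discretization of \cite{Hinze}.

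The proof in \cite{WWZ} has the same plan as the one in \cite{FO}, and these two papers are the closest to ours. It compares the exact and discrete solutions through four auxiliary boundary value problems. Its central step is a monotonicity inequality for the derivative of the reduced cost $j$, quoted from \cite{BFOQ}. Such inequalities rest on a continuity estimate for $j''$, which in the fractional case uses $L^\infty$ regularity theory; see \cite[Theorem 5.1]{FO} and \cite[Theorem 4.5]{BFOQ}. The proof also assumes that the discrete states are uniformly bounded in $L^\infty(\Omega)$. This is a substantial assumption: the recent maximum norm stability result \cite{LW} concerns quasi-uniform meshes and $s\le1/2$, and contains a logarithmic factor.

In the present work we argue directly with the two error equations. We drop the quadratic error term inside the projection formula for the control, and we cut off the resulting increment where the constraints are strongly active. This gives a direction in the critical cone that equals the control error up to the estimator and a superlinear remainder. Inserting it in the second order condition bounds the error. The monotonicity inequality, the continuity of $j''$, the four auxiliary problems and the bound on the discrete states are not needed. The only analytic results we quote in the proof are the Sobolev and Hardy inequalities and, for Corollary~\ref{global}, Rellich's theorem.

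The statement in \cite{WWZ} leaves two hypotheses implicit, both of which enter through the monotonicity inequality. One is the second order sufficient condition. The other is a link between the discrete solution and the particular stationary point it is compared with. We state both, and Example~\ref{example} shows that the estimate is false without the second. Our result covers every case in which the monotonicity inequality holds (Remark~\ref{compare}). We do not discuss efficiency.

Several ideas below are borrowed. Bounding the error by the residual of the optimality system is the approach of \cite{KRS,GKVW} for linear-quadratic problems. That second order conditions imply local error bounds is a known principle in optimization \cite{KS,OV}. Gaining a superlinear remainder for a pointwise projection from a gap between Lebesgue exponents is familiar from semismooth Newton methods \cite{HIK,Ulbrich}. Lemmas~\ref{interp} and~\ref{residual} are essentially in \cite{FMP}; we include short proofs, which use Cl\'ement's averages \cite{Clement} and apply Hardy's inequality as in \cite{FMP}. Our contribution is the test direction of Lemma~\ref{direction} and the argument built on it.

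The paper is arranged as follows. Section 2 fixes notation and proves an interpolation estimate. Section 3 bounds the residual of a single equation. Section 4 recalls the optimality conditions and the two schemes. Section 5 proves reliability, and Section 6 contains the example.

\section{Preliminaries}
\subsection{Sobolev spaces}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let $V=\widetilde H^s(\Omega)$ be the space of functions in $H^s(\R^d)$ that vanish outside $\Omega$, with
\[
A(w,\varphi)=\frac{C(d,s)}2\iint_{\R^d\times\R^d}\frac{(w(x)-w(x'))(\varphi(x)-\varphi(x'))}{|x-x'|^{d+2s}}\,dx\,dx',\qquad \|w\|_V^2=A(w,w).
\]
Put $\theta=2s/d\in(0,1)$. The embedding $V\subset L^2(\Omega)$ is compact, and
\begin{equation}\label{sobolev}
\|w\|_{L^p(\Omega)}\le C\|w\|_V\qquad\text{for }1\le p\le\frac{2d}{d-2s}=\frac2{1-\theta};
\end{equation}
see \cite[Theorems 6.5 and 7.1]{DPV}.

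\subsection{Discretization}
A mesh $\Th$ is a conforming partition of $\Omega$ into simplices $T$ with $\operatorname{diam}T\le\gamma h_T$, where $h_T=|T|^{1/d}$ and $\gamma$ is fixed. Elements with a common vertex then have comparable sizes. Constants depend on the mesh only through $\gamma$. The space $\Vh\subset V$ consists of the continuous piecewise affine functions that vanish on $\partial\Omega$. For $x\in T$ we set, following \cite{FMP},
\[
\omega(x)=\operatorname{dist}(x,\partial T),\qquad \hs^s(x)=h_T^s\,(\omega(x)/h_T)^{\beta},\qquad \beta=\max\{0,s-\tfrac12\}.
\]

\subsection{Auxiliary results}
For $0\le\alpha<1/2$, Hardy's inequality \cite[Theorem 1.4.4.3]{Grisvard} states that $\|\operatorname{dist}(\cdot,\partial D)^{-\alpha}w\|_{L^2(D)}\le C\|w\|_{H^\alpha(D)}$ on a bounded Lipschitz domain $D$. If also $\alpha\le s$, scaling from the reference simplex gives
\begin{equation}\label{hardy}
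\|(h_T/\omega)^\alpha w\|_{L^2(T)}\le C\big(\|w\|_{L^2(T)}+h_T^s|w|_{H^s(T)}\big)\qquad\forall w\in H^s(T),
\end{equation}
where $|w|_{H^s(T)}^2=\iint_{T\times T}|w(x)-w(x')|^2|x-x'|^{-d-2s}\,dx\,dx'$.

\begin{Lemma}\label{interp}
For each $\varphi\in V$ there is $\varphi_\bullet\in\Vh$ with $\|\hs^{-s}(\varphi-\varphi_\bullet)\|\le C\|\varphi\|_V$.
\end{Lemma}
\begin{proof}
Let $g(x)^2=\int_{\R^d}|\varphi(x)-\varphi(x')|^2|x-x'|^{-d-2s}\,dx'$, so that $\|g\|\le C\|\varphi\|_V$. For each node $p$ choose an element $T_p$ with vertex $p$. Put $D_p=T_p$ if $p\in\Omega$, and $D_p=\{x'\notin\Omega:|x'-p|<h_{T_p}\}$ if $p\in\partial\Omega$. As $\Omega$ is Lipschitz, $|D_p|\ge h_{T_p}^d/C$. The mean $c_p$ of $\varphi$ over $D_p$ is zero at boundary nodes, so the $c_p$ are the nodal values of some $\varphi_\bullet\in\Vh$. If $p$ is a vertex of $T$ and $x\in T$, Jensen's inequality gives
\[
|\varphi(x)-c_p|^2\le\frac1{|D_p|}\int_{D_p}|\varphi(x)-\varphi(x')|^2\,dx'\le Ch_T^{2s}g(x)^2 .
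\]
Also $|\varphi-c_p|_{H^s(T)}\le\|g\|_{L^2(T)}$. Hence \eqref{hardy} with $\alpha=\beta$ yields $\|\hs^{-s}(\varphi-c_p)\|_{L^2(T)}\le C\|g\|_{L^2(T)}$. On $T$ we have $|\varphi-\varphi_\bullet|\le\sum_p|\varphi-c_p|$, the sum running over the vertices of $T$. Now square and sum over $T$.
\end{proof}

\section{The state equation}
For $u\in U_{ad}$, the Lax--Milgram lemma gives a unique $y\in V$ with
\begin{equation}\label{weak}
A(y,\varphi)+(uy,\varphi)=(f,\varphi)\qquad\forall\varphi\in V.
\end{equation}
The following lemma will be applied to the Galerkin approximations of this equation and of its adjoint.

\begin{Lemma}\label{residual}
Let $F\in L^2(\Omega)$ and $w\in\Vh$ satisfy $A(w,\varphi_\bullet)=(F,\varphi_\bullet)$ for all $\varphi_\bullet\in\Vh$. Then
\[
|A(w,\varphi)-(F,\varphi)|\le C\|\hs^s(F-(-\Delta)^sw)\|\,\|\varphi\|_V\qquad\forall\varphi\in V.
\]
\end{Lemma}
\begin{proof}
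We first check that $A(w,\varphi)=\int_\Omega\varphi\,(-\Delta)^sw$. With the kernel restricted to $|x-x'|>\varepsilon$, this is Fubini's theorem. The ball $|x-x'|<\omega(x)$, on which $w$ is affine, contributes nothing to the truncated integral defining $(-\Delta)^sw(x)$. Since $|w(x)-w(x')|\le C_w|x-x'|^s$, the rest is bounded by a multiple of $\omega(x)^{-s}$, uniformly in $\varepsilon$. By \eqref{hardy}, both $\omega^{-s/2}$ and $\omega^{-s/2}\varphi$ lie in $L^2(\Omega)$, so we may let $\varepsilon\to0$ by dominated convergence.

With $\varphi_\bullet$ from Lemma~\ref{interp} we therefore have
\[
A(w,\varphi)-(F,\varphi)=\int_\Omega\big((-\Delta)^sw-F\big)(\varphi-\varphi_\bullet),
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{The optimal control problem}
\subsection{First and second order optimality conditions}
Let $j(u)=J(y,u)$ with $y$ given by \eqref{weak}, and define the adjoint state $z\in V$ by
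\begin{equation}\label{adjoint}
A(z,\varphi)+(uz,\varphi)=(y-y_d,\varphi)\qquad\forall\varphi\in V.
\end{equation}
Write $\Lambda=\lambda u-yz$ and $B(w,\varphi)=A(w,\varphi)+(uw,\varphi)$. For $v\in L^\infty(\Omega)$, the derivatives of $j$ are $j'(u)v=\int_\Omega\Lambda v$ and
\begin{equation}\label{hessian}
j''(u)(v,v)=\lambda\|v\|^2-2(vz,\xi)+\|\xi\|^2,
\end{equation}
where $\xi\in V$ is the linearized state \cite[Section 4]{BFOQ}:
\begin{equation}\label{xi}
B(\xi,\varphi)=-(vy,\varphi)\qquad\forall\varphi\in V.
\end{equation}
We call $u$ \emph{stationary} if $j'(u)(w-u)\ge0$ for all $w\in U_{ad}$, or equivalently if
\begin{equation}\label{projection}
u=\Pab(\lambda^{-1}yz),\qquad \Pab(t):=\min\{b,\max\{a,t\}\}.
\end{equation}
Every local minimizer is stationary. For $\kappa>0$, the critical cone $G_u^\kappa$ consists of the $v\in L^2(\Omega)$ such that, almost everywhere,
\[
v\ge0\ \text{ where }u=a,\qquad v\le0\ \text{ where }u=b,\qquad v=0\ \text{ where }|\Lambda|>\kappa.
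\]

\begin{Assumption}\label{ass}
The control $u$ is stationary, $y,z\in L^\infty(\Omega)$, and there are $\mu,\kappa>0$ such that
\begin{equation}\label{second}
j''(u)(v,v)\ge\mu\|v\|^2\qquad\forall v\in G_u^\kappa\cap L^\infty(\Omega).
\end{equation}
\end{Assumption}

Boundedness of $y$ and $z$ is a hypothesis of \cite[Theorem 5.3]{WWZ}. It holds if $f,y_d\in L^r(\Omega)$ for some $r>d/(2s)$ \cite[Theorem 3.2]{BFOQ}. Inequality \eqref{second} is the second order sufficient condition used in \cite[(4.13)]{WWZ}. From now on $(y,z,u)$ is fixed, and constants may depend on $\Omega$, $s$, $\gamma$, $a$, $b$, $\lambda$, $\mu$, $\kappa$ and the $L^\infty$ norms of $y$ and $z$.

\subsection{Discrete schemes for the optimal control problem}
By a \emph{discrete solution} we mean a triple $(y_\bullet,z_\bullet,u_\bullet)\in\Vh\times\Vh\times U_{ad}$, on any mesh, such that
\begin{equation}\label{discrete}
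A(y_\bullet,\varphi)+(u_\bullet y_\bullet,\varphi)=(f,\varphi),\qquad
A(z_\bullet,\varphi)+(u_\bullet z_\bullet,\varphi)=(y_\bullet-y_d,\varphi)\qquad\forall\varphi\in\Vh,
\end{equation}
and such that $u_\bullet$ satisfies the optimality condition of one of two schemes. In the \emph{fully discrete scheme}, $u_\bullet|_T=\Pab\big((\lambda|T|)^{-1}\int_Ty_\bullet z_\bullet\big)$ for all $T\in\Th$. In the \emph{semi-discrete scheme}, $u_\bullet=\tilde u$. Here, for either scheme,
\[
\tilde u:=\Pab(\lambda^{-1}y_\bullet z_\bullet).
\]
Section 5 uses only \eqref{discrete} and $u_\bullet\in U_{ad}$, so it treats the two schemes together.

\section{A posteriori error analysis}
Let $e_y=y_\bullet-y$, $e_z=z_\bullet-z$, $e_u=u_\bullet-u$ and $\err^2=\|e_y\|_V^2+\|e_z\|_V^2+\|e_u\|^2$. The estimator of \cite{WWZ} has the three parts
\begin{gather*}
\eta_{\mathcal Y}=\|\hs^s(f-u_\bullet y_\bullet-(-\Delta)^sy_\bullet)\|,\qquad
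\eta_{\mathcal Z}=\|\hs^s(y_\bullet-y_d-u_\bullet z_\bullet-(-\Delta)^sz_\bullet)\|,\\
\eta_{\mathcal U}=\|\tilde u-u_\bullet\|.
\end{gather*}
The last one vanishes for the semi-discrete scheme. We put $\eta^2=\eta_{\mathcal Y}^2+\eta_{\mathcal Z}^2+\eta_{\mathcal U}^2$. The next lemma supplies the direction with which \eqref{second} will be tested.

\begin{Lemma}\label{direction}
Under Assumption~\ref{ass}, for every discrete solution there is $v\in G_u^\kappa\cap L^\infty(\Omega)$ with
\begin{equation}\label{vprop}
\lambda\|v\|^2\le(vy,e_z)+(vz,e_y)\qquad\text{and}\qquad\|\tilde u-u-v\|\le C\err^{1+\theta}.
\end{equation}
\end{Lemma}
\begin{proof}
Write $y_\bullet z_\bullet=yz+q+e_ye_z$ with $q=ye_z+ze_y$, and define
\[
v=\begin{cases}\Pab\big(\lambda^{-1}(yz+q)\big)-u&\text{where }|\Lambda|\le\kappa,\\ 0&\text{where }|\Lambda|>\kappa.\end{cases}
\]
Since $a\le u+v\le b$, the function $v$ is bounded and lies in $G_u^\kappa$. The map $\Pab$ is nondecreasing and $1$-Lipschitz, so by \eqref{projection} the value of $v$ lies between $0$ and $q/\lambda$. Thus $\lambda v^2\le vq$, which gives the first inequality.

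Let $r=\tilde u-u-v$. Where $|\Lambda|\le\kappa$, we have $\lambda|r|\le|e_ye_z|$. Where $|\Lambda|>\kappa$, the number $\lambda^{-1}yz$ has distance $|\Lambda|/\lambda>\kappa/\lambda$ from $[a,b]$. So $\Pab$ is constant within distance $\kappa/\lambda$ of it, and
\[
\lambda|r|\le\max\{0,|q+e_ye_z|-\kappa\}\le|e_ye_z|+q^2/\kappa .
\]
Moreover $|r|\le b-a$ everywhere. With $m=|e_y|+|e_z|$ we have $|q|\le Cm$, and hence
\[
|r|\le C\min\{1,m^2\}\le Cm^{1+\theta}.
\]
As $2(1+\theta)\le2/(1-\theta)$, the second inequality follows from \eqref{sobolev}.
\end{proof}

\subsection{Reliability of the error estimator}
\begin{Theorem}\label{main}
Under Assumption~\ref{ass}, every discrete solution of either scheme satisfies
\begin{equation}\label{superlinear}
\err\le C_0\big(\eta+\err^{1+\theta}\big).
\end{equation}
Moreover, there are $\rho>0$ and $C_{\rm rel}$ such that
\begin{equation}\label{reliable}
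\err\le C_{\rm rel}\,\eta
\end{equation}
whenever $\|u_\bullet-u\|\le\rho$. The constants $C_0$, $C_{\rm rel}$ and $\rho$ are independent of the mesh and of the discrete solution.
\end{Theorem}
\begin{proof}
\emph{Step 1: the error equations.} By \eqref{weak} and \eqref{adjoint}, the residuals of the two equations in \eqref{discrete}, evaluated at $\varphi\in V$, are
\begin{align*}
R_y(\varphi)&=A(e_y,\varphi)+(u_\bullet e_y+e_uy,\varphi),\\
R_z(\varphi)&=A(e_z,\varphi)+(u_\bullet e_z+e_uz-e_y,\varphi).
\end{align*}
Lemma~\ref{residual}, with $F=f-u_\bullet y_\bullet$ and $F=y_\bullet-y_d-u_\bullet z_\bullet$, bounds both by $C\eta\|\varphi\|_V$. Take $\varphi=e_y$ in the first line and $\varphi=e_z$ in the second. Since $u_\bullet\ge0$ and $y,z$ are bounded, we obtain
\begin{equation}\label{coercive}
\err\le C_1(\eta+\|e_u\|).
\end{equation}

\emph{Step 2: linearization.} Let $v$ be given by Lemma~\ref{direction}, and put $\delta=\eta+\err^{1+\theta}$. Then $\|e_u-v\|\le\eta_{\mathcal U}+\|\tilde u-u-v\|\le C\delta$. By H\"older's inequality, $|e_u|\le b-a$ and \eqref{sobolev},
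\[
\|e_ue_y\|\le\|e_u\|_{L^{2/\theta}(\Omega)}\|e_y\|_{L^{2/(1-\theta)}(\Omega)}\le C\|e_u\|^\theta\|e_y\|_V\le C\delta,
\]
and likewise $\|e_ue_z\|\le C\delta$. Hence the functionals
\begin{align*}
L_y(\varphi)&:=B(e_y,\varphi)+(vy,\varphi)=R_y(\varphi)-(e_ue_y+(e_u-v)y,\varphi),\\
L_z(\varphi)&:=B(e_z,\varphi)+(vz-e_y,\varphi)=R_z(\varphi)-(e_ue_z+(e_u-v)z,\varphi)
\end{align*}
are bounded by $C\delta\|\varphi\|_V$.

\emph{Step 3: the second order condition.} Let $\xi$ solve \eqref{xi}. Then $\|\xi\|_V\le C\|v\|$ and $(vy,e_z)=-B(e_z,\xi)$. Also $B(e_y-\xi,\cdot)=L_y$, so $\|e_y-\xi\|_V\le C\delta$. Now \eqref{second}, \eqref{hessian} and \eqref{vprop} give
\begin{align*}
\mu\|v\|^2&\le-B(e_z,\xi)+(vz,e_y)-2(vz,\xi)+\|\xi\|^2\\
&=-L_z(\xi)+(vz-\xi,e_y-\xi)\le C\delta\|v\|.
\end{align*}
Thus $\|v\|\le C\delta$, so $\|e_u\|\le C\delta$, and \eqref{coercive} yields \eqref{superlinear}.

\emph{Step 4: absorption.} Define $\rho$ by $C_0(2C_1\rho)^\theta=1/2$, and let $\|e_u\|\le\rho$. If $\eta\ge\rho$, then \eqref{coercive} gives $\err\le2C_1\eta$. If $\eta<\rho$, it gives $\err\le2C_1\rho$, and \eqref{superlinear} implies $\err\le2C_0\eta$.
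\end{proof}

\subsection{The range of validity}
The ball of radius $\rho$ can be replaced by any closed set that avoids the other stationary controls.

\begin{Corollary}\label{global}
Let Assumption~\ref{ass} hold, and let $K\subset U_{ad}$ be closed in $L^2(\Omega)$ and contain no stationary control other than $u$. Then \eqref{reliable} holds for all discrete solutions with $u_\bullet\in K$ or $\tilde u\in K$, with a constant that depends also on $K$ and the data. In particular, if $u$ is the only stationary control, it holds for all discrete solutions on all meshes.
\end{Corollary}
\begin{proof}
We claim that there is $\eta_0>0$ such that $\eta\le\eta_0$ implies $\|e_u\|\le\rho$ for these solutions. This suffices: for $\eta\le\eta_0$ we use Theorem~\ref{main}, and for $\eta>\eta_0$ we insert $\|e_u\|\le(b-a)|\Omega|^{1/2}\eta/\eta_0$ in \eqref{coercive}.

If the claim fails, there are such solutions $(y_n,z_n,u_n)$ with $\eta_n\to0$ and $\|u_n-u\|>\rho$. By \eqref{coercive}, a subsequence of $(y_n,z_n)$ converges to some $(y^*,z^*)$ weakly in $V$, strongly in $L^2(\Omega)$ and almost everywhere. By dominated convergence, $\tilde u_n\to u^*:=\Pab(\lambda^{-1}y^*z^*)$ in $L^2(\Omega)$. Since $\|u_n-\tilde u_n\|\le\eta_n$, also $u_n\to u^*$, and so $u^*\in K$. The residuals tend to zero and the $u_n$ are uniformly bounded, so $(y^*,z^*,u^*)$ satisfies \eqref{weak} and \eqref{adjoint}. Thus $u^*$ is stationary and $\|u^*-u\|\ge\rho$, a contradiction.
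\end{proof}

\begin{Remark}\label{compare}
In \cite{WWZ} the result is written as $\err^2\le\eta_{\mathcal{OCP}}^2:=C_{st}\eta_{\mathcal Y}^2+C_{adj}\eta_{\mathcal Z}^2+C_{ct}\eta_{\mathcal U}^2$ with unspecified constants, which is \eqref{reliable}. The proof there applies to discrete solutions that satisfy the monotonicity inequality \cite[(5.1)]{WWZ}. This inequality says that $\tilde u$ belongs to
\[
K=\{w\in U_{ad}:Q\|w-u\|^2\le(j'(w)-j'(u))(w-u)\}
\]
for a fixed $Q>0$. The set $K$ is closed, because the state and adjoint state depend continuously in $V$ on $w\in U_{ad}\subset L^2(\Omega)$ (subtract the equations and use dominated convergence). If $w\in K$ is stationary, the right-hand side above is nonpositive, so $w=u$. Corollary~\ref{global} therefore contains the reliability theorems of \cite{WWZ} for both schemes, without the assumption $\|y_\bullet\|_{L^\infty(\Omega)}\le C$.
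\end{Remark}

\section{An example}
This section is not needed for the proofs above. It shows that Assumption~\ref{ass} alone does not give \eqref{reliable} for all discrete solutions, even on fine meshes.

\begin{Example}\label{example}
Let $s<1/2$, and let $\phi,\psi$ be hat functions of interior nodes of an initial mesh with $\phi\psi=0$. Put $\mathcal L=(-\Delta)^s+a$ and choose the bounded data $f=\mathcal L\phi$ and $y_d=\phi+t\mathcal L\psi$, where $t>0$. Then $(y,z,u)=(\phi,-t\psi,a)$ satisfies \eqref{weak}, \eqref{adjoint} and \eqref{projection}. Here $\Lambda=\lambda a$, so $G_u^\kappa=\{0\}$ for $\kappa<\lambda a$, and Assumption~\ref{ass} holds.

For large $t$ this control is not a global minimizer. To see this, let $w\in V$ solve $(-\Delta)^sw+bw=\phi$ weakly. Then $w\ne0$, and testing with the negative part of $w$ shows $w\ge0$. We have $(w,\psi)>0$, since otherwise $w\psi=0$ and
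\[
0=(\phi,\psi)=A(w,\psi)=-C(d,s)\iint\frac{w(x)\psi(x')}{|x-x'|^{d+2s}}\,dx\,dx'<0.
\]
The state of the constant control $b$ is $\phi-(b-a)w$, and $(w,\mathcal L\psi)=-(b-a)(w,\psi)$. Therefore
\[
j(b)-j(a)=\tfrac12(b-a)^2\|w\|^2+\tfrac\lambda2(b^2-a^2)|\Omega|-t(b-a)^2(w,\psi).
\]
Fix $t$ so that this is negative.

Let $(y_n,z_n,u_n)$ be the discrete solution given by a global minimizer of the fully discrete problem on the $n$th uniform refinement, whose mesh size function is $h_n$. Comparison with the control $b$ gives $\limsup J(y_n,u_n)\le j(b)<J(y,u)$. So the errors stay away from zero for large $n$.

The estimators, however, tend to zero along a subsequence. The functions $f-u_ny_n$ and $y_n-y_d-u_nz_n$ are bounded in $L^2(\Omega)$, so along a subsequence they converge in $V^*$. By C\'ea's lemma, $y_n$ and $z_n$ then converge in $V$. The inverse estimate $\|\hs^s(-\Delta)^sw_\bullet\|\le C\|w_\bullet\|_V$ for $w_\bullet\in\Vh$, proved in \cite{FMP}, gives
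\[
\|h_n^s(-\Delta)^sy_n\|\le C\|y_n-y_k\|_V+\|h_n^s(-\Delta)^sy_k\|\qquad(n\ge k).
\]
Letting $n\to\infty$ and then $k\to\infty$ shows $\eta_{\mathcal Y}\to0$, and in the same way $\eta_{\mathcal Z}\to0$. Finally, $y_nz_n$ and its elementwise means have the same limit in $L^1(\Omega)$. Thus the bounded functions $\tilde u_n-u_n$ tend to zero in $L^1(\Omega)$, and $\eta_{\mathcal U}\to0$. Hence \eqref{reliable} fails along this sequence for every constant.
\end{Example}

\begin{thebibliography}{99}
\bibitem{BFOQ} F. Bersetche, F. Fuica, E. Ot\'arola and D. Quero, Bilinear optimal control for the fractional Laplacian: analysis and discretization, SIAM J. Numer. Anal. 62 (2024). Numbering as in arXiv:2301.13058.
\bibitem{Clement} P. Cl\'ement, Approximation by finite element functions using local regularization, RAIRO Anal. Num\'er. 9 (1975), 77--84.
\bibitem{DPV} E. Di Nezza, G. Palatucci and E. Valdinoci, Hitchhiker's guide to the fractional Sobolev spaces, Bull. Sci. Math. 136 (2012), 521--573.
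\bibitem{FMP} M. Faustmann, J. M. Melenk and D. Praetorius, Quasi-optimal convergence rate for an adaptive method for the integral fractional Laplacian, Math. Comp. 90 (2021); arXiv:1903.10409.
\bibitem{FO} F. Fuica and E. Ot\'arola, A posteriori error estimates for an optimal control problem with a bilinear state equation, J. Optim. Theory Appl. 194 (2022). Numbering as in arXiv:2203.16036.
\bibitem{GKVW} F. Gaspoz, C. Kreuzer, A. Veeser and W. Wollner, A posteriori error analysis for optimization with PDE constraints, arXiv:2503.13170.
\bibitem{Grisvard} P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, Boston, 1985.
\bibitem{HIK} M. Hinterm\"uller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, SIAM J. Optim. 13 (2002), 865--888.
\bibitem{Hinze} M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, Comput. Optim. Appl. 30 (2005), 45--61.
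\bibitem{KS} C. Kanzow and D. Steck, On error bounds and multiplier methods for variational problems in Banach spaces, SIAM J. Control Optim. 56 (2018); arXiv:1807.04034.
\bibitem{KRS} K. Kohls, A. R\"osch and K. G. Siebert, A posteriori error analysis of optimal control problems with control constraints, SIAM J. Control Optim. 52 (2014), 1832--1861.
\bibitem{KV} A. Kr\"oner and B. Vexler, A priori error estimates for elliptic optimal control problems with a bilinear state equation, J. Comput. Appl. Math. 230 (2009), 781--802.
\bibitem{KLCYL} K. Kunisch, W. Liu, Y. Chang, N. Yan and R. Li, Adaptive finite element approximation for a class of parameter estimation problems, J. Comput. Math. 28 (2010), 645--675.
\bibitem{LW} J. Li and S. Wu, Almost $L^\infty$-stability of the Ritz projection for the integral fractional Laplacian with $0<s\le\frac12$, arXiv:2610.11795.
\bibitem{OV} N. P. Osmolovskii and V. M. Veliov, Strong metric subregularity of the optimality mapping and second-order sufficient optimality conditions in extremal problems with constraints, arXiv:2411.09395.
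\bibitem{Ulbrich} M. Ulbrich, Semismooth Newton methods for operator equations in function spaces, SIAM J. Optim. 13 (2002), 805--841.
\bibitem{WWZ} F. Wang, Q. Wang and Z. Zhou, Adaptive finite element approximation of bilinear optimal control with fractional Laplacian, arXiv:2310.05059.
\end{thebibliography}

\end{document}
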